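# Sieve Minimum Distance with Misspecified Quantile Restrictions: Cube-Root Limits and a Tuning-Free Weighted Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sieve minimum distance (SMD) estimator $(\hat\theta,\hat h)$ of a partially linear quantile instrumental variables (IV) regression whose moment restriction may be false. The target is the pseudo-true value for the sieve and instruments in use. It is assumed to be a nondegenerate minimum in $L^2$, with at most $n^{1/3-\eta}$ sieve terms and instruments. Let $\|m_n\|$ be the size of the misfit. Under smoothness and boundedness conditions: (1) for general linear sieves, the scalar $\hat\theta$ converges at rate $n^{-1/2}+(\|m_n\|^2/n)^{1/3}$ up to logarithms, whatever the sieve dimension. For step-function sieves with polynomially many cells: (2) its error is asymptotically a normal variable plus an independent Chernoff variable; (3) the weighted bootstrap replaces the Chernoff term by an independent one, so it is inconsistent when that term matters, while its median removes the term; (4) if the variance of the weights solves $\omega^3=(1+\omega)^2$, an interval that needs no derivative estimate, bandwidth or knowledge of the rate has uniformly correct asymptotic coverage. When the argument of $h$ is exogenous and instruments are interacted with the cells, this includes correct, locally misspecified and globally misspecified models. When the argument is continuously endogenous, nondegeneracy requires global misspecification, and the degree of ill-posedness then plays no role.

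*JEL Classification:* C14; C26

*Keywords:* Sieve minimum distance; Nonsmooth residuals; Misspecification; Cube-root asymptotics; Weighted bootstrap; Noise sensitivity

# 1 Introduction

The leading semiparametric conditional moment model with a nonsmooth residual is the partially linear quantile IV regression

$$m(X,\alpha)\equiv E[\rho(\alpha)\mid X]=0,\qquad \rho(\alpha)\equiv 1\{Y\le\theta D+h(W)\}-\gamma. \tag{1.1}$$

Here $\alpha=(\theta,h)$, $\gamma\in(0,1)$ is known, $D$ is a scalar endogenous regressor, and $W$ may be endogenous too. When the model is overidentified, an invalid instrument or a heterogeneous effect of $D$ will usually leave (1.1) without a solution. A minimum distance procedure then estimates a pseudo-true value, and one wants a confidence interval that is valid whether or not (1.1) holds.

For smooth residuals, Ai and Chen (2003) prove root-$n$ normality of the SMD estimator, and Ai and Chen (2007) show that it survives misspecification. Chen and Pouzo (2009, 2015) allow nonsmooth residuals and justify a weighted bootstrap, under correct specification. The 2009 paper closes by suggesting that this bootstrap should carry over to misspecified models.

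For nonsmooth moments, the misspecified case is understood in fixed dimension. Hong and Li (2025) show that GMM then has the cube-root behavior of Kim and Pollard (1990); see also Kang et al. (2025). The ordinary bootstrap fails in cube-root problems (Abrevaya and Huang (2005)). The repairs of Cattaneo et al. (2020) and Hong and Li (2025) need estimated derivatives of the population criterion. Delsol and Van Keilegom (2020) treat cube-root estimators with a plugged-in nuisance function. When $k\to\infty$ parameters are optimized jointly, the known rate for the whole vector is $(k/n)^{1/3}$ up to logarithms (Mukherjee et al. (2021), for maximum score). We know of no sharper rate or limit law for one coordinate of a misspecified SMD estimator.

This paper has three main results. **First**, estimating $h$ jointly costs $\hat\theta$ at most a logarithmic factor, for general linear sieves with a nondegenerate pseudo-true value. **Second**, for step-function sieves we find the limit law. In distribution,

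$$\hat\theta-\theta_n\approx a_n\mathsf N+b_n\mathsf C,$$

where $\theta_n$ is the pseudo-true value, $\mathsf N$ is standard normal, and $\mathsf C$ is an independent Chernoff variable. The scale $b_n$ is determined by the behavior of Brownian motion near its minimum. **Third**, in the same setting, the bootstrap estimator with weights of variance $\omega$ satisfies

$$\hat\theta^*-\theta_n\approx a_n\mathsf N+\omega^{1/2}a_n\mathsf N^*+(1+\omega)^{1/3}b_n\mathsf C^*,$$

with independent copies $\mathsf N^*,\mathsf C^*$. The original $\mathsf C$ has disappeared. This has no counterpart in fixed dimension, where the bootstrap criterion retains the noise of the original one. Under global misspecification the bootstrap median therefore converges faster than $\hat\theta$. Moreover, one value of $\omega$ makes the two scale factors equal, so a single interval serves in all regimes.

The main obstacle is that uniform empirical process bounds lose a power of $k$. We instead view a change in $\theta$ as a translation of the residuals, and couple it with a move that preserves their law. An inequality of Efron–Stein type for non-reversible moves (Lemma A.2) controls the profiled criterion under that move with no entropy term. The bootstrap result is an instance of noise sensitivity (Benjamini et al. (1999), Chatterjee (2014)): reweighting moves $\hat h$ so far that different observations determine $\hat\theta$. Averaging is known to help cube-root estimators through subagging and sample splitting (Bühlmann and Yu (2002), Banerjee et al. (2019)). Here the growing sieve is what decorrelates the replications.

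Section 2 defines the estimator and gives its rates. Section 3 gives the limit law and the bootstrap results. Section 4 concludes, and the appendix contains the proofs.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $\|\alpha\|^2=\theta^2+\|h\|^2$. Let $S=(D,W,X)$. The law of the data may depend on $n$. Positive constants $c,C,\eta$ do not, so all results are uniform over laws satisfying the assumptions with given constants.

# 2 The SMD Estimator under Misspecification

Let $\mathcal H_k$ be a $k$-dimensional linear space of functions of $W$, and let $p(X)$ be a vector of $J$ instruments. Let $\Pi$ be the $n\times n$ least squares projection on the instruments. The SMD estimator is any measurable

$$\hat\alpha=(\hat\theta,\hat h)\in\arg\min_{\alpha\in\mathcal A_n}\big|\Pi\,(\rho_i(\alpha))_{i\le n}\big|^2. \tag{2.1}$$

This is the estimator of Chen and Pouzo (2009, Section 5) with zero penalty. Bounds on $h$ enter through the deterministic set $\mathcal A_n\subset\mathbb R\times\mathcal H_k$.

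**Assumption 2.1.** *(i) The data are i.i.d. and $|D|\le C$. (ii) On $\mathcal A_n$, $|\theta|+\|h\|_\infty\le C$, so $|\theta D+h(W)|\le\bar y$ for a constant $\bar y$. (iii) On $[-\bar y-2,\bar y+2]$, the density of $Y$ given $S$ lies in $[c,C]$ and has two derivatives bounded by $C$.*

**Assumption 2.2.** *(i) $\|h\|_\infty\le C\sqrt k\|h\|$ on $\mathcal H_k$. (ii) $E[pp']=I$ and $|p(X)|\le C\sqrt J$. (iii) $K\equiv k+J\le n^{1/3-\eta}$.*

## 2.1 Pseudo-true values

Put $M(\alpha)=E[p(X)\rho(\alpha)]$ and $\Psi_n(\alpha)=|M(\alpha)|^2$.

**Assumption 2.3.** *There is $\alpha_n=(\theta_n,h_n)\in\mathcal A_n$ such that (i) $\mathcal A_n$ contains the sup-norm ball of radius $c$ around $\alpha_n$ in $\mathbb R\times\mathcal H_k$; (ii) $\Psi_n(\alpha)-\Psi_n(\alpha_n)\ge c\|\alpha-\alpha_n\|^2$ on $\mathcal A_n$.*

The *misfit* is $m_n(X)=p(X)'M(\alpha_n)$. Let $U=Y-\theta_nD-h_n(W)$. Denote by $f$ and $f'$ the density of $U$ given $S$ and its derivative, both evaluated at zero. For a function $\phi(S)$ let $A\phi=E[p(X)f\phi]$. Half the Hessian of $\Psi_n$ in the direction $(t,h)$ is

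$$H_n(t,h)=|A(tD+h)|^2+E[m_nf'(tD+h)^2].$$

Let $w_n$ minimize $H_n(1,-w)$ over $\mathcal H_k$, with minimum $V_n\in[c,C]$. Set $R=D-w_n(W)$, $\psi=AR$ and $\psi_n(X)=p(X)'\psi$. The first-order conditions for $\alpha_n$ and $w_n$ are

$$E[m_nfD]=0,\qquad E[m_nfh]=0,\qquad \psi'Ah+E[m_nf'Rh]=0\qquad(h\in\mathcal H_k). \tag{2.2}$$

Define

$$\mu_n=\|m_n\|+n^{-1/4},\qquad r_n=(\mu_n^2/n)^{1/3},\qquad \delta_n=k^{1/3}r_n+\sqrt{K/n}.$$

**Assumption 2.4.** *$\|w_n\|_\infty+\|\psi_n\|_\infty\le C$ and $\|m_n\|_\infty\le C\mu_n$.*

The last bound prevents the misfit from concentrating on a vanishing part of the population.

**Remark 2.1.** Assumption 2.3(ii) uses the strong norm. For exogenous $W$ this is natural. If $|A(tD+h)|\ge c\|(t,h)\|$ and $\|m_n\|_\infty$ is small, a Taylor expansion gives it on a small fixed sup-norm ball around a stationary point.

For endogenous $W$, consider the problem without a sieve. At a stationary point $\alpha^\dagger$, half the Hessian in $h$ is $\|Th\|^2+E[\kappa h^2]$, where $Th=E[fh\mid X]$ and $\kappa(W)=E[m(X,\alpha^\dagger)f'\mid W]$. If $T$ is compact and $W$ is atomless, then

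$$\inf_{\|h\|=1}\big\{\|Th\|^2+E[\kappa h^2]\big\}=\operatorname{ess\,inf}\kappa .$$

To see this, apply $T$ to an orthonormal sequence supported where $\kappa$ is nearly minimal. So an interior pseudo-true value requires $\kappa\ge0$. If $\kappa\ge c$, the problem for $h$ is well posed, whatever the singular values of $T$. Correct specification gives $\kappa=0$. That is the ill-posed case of Chen and Pouzo (2009), and we do not cover it.

For an example, let $\gamma=1/2$ and $Y=\theta_0D+X_1+e$. Here the instrument $X_1$ is a fair sign in the span of $p$, and $e$ has a smooth positive even density with $f_e'(1)>0$. Let $X_1$ and $e$ be independent of each other and of the remaining variables, and let $\operatorname{Var}(D\mid W)\ge c$. The inequality $\Psi_n(\alpha)-\Psi_n(\alpha_n)\ge2E[m_n\{\rho(\alpha)-\rho(\alpha_n)\}]$ gives Assumption 2.3(ii) on a small ball around $\alpha_n=(\theta_0,0)$, for every first stage.

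The next lemma relates $\alpha_n$ to the pseudo-true value of Ai and Chen (2007), which minimizes $\Psi(\alpha)=E[m(X,\alpha)^2]$ and is the true value when (1.1) holds.

**Lemma 2.1.** *Let Assumptions 2.1–2.3 hold. Suppose $\Psi(\alpha)-\Psi(\alpha^\dagger)\ge c\|\alpha-\alpha^\dagger\|^2$ on $\mathcal A_n$ and on a sup-norm ball around $\alpha^\dagger$, where $\alpha^\dagger$ obeys the bound in Assumption 2.1(ii). Let $w^\dagger\in L^2(W)$ and $\psi^\dagger(X)$ be the analogues of $w_n$ and $\psi_n$ for $\Psi$ at $\alpha^\dagger$. Suppose that:*

*(i) $h^\dagger,w^\dagger$ are within $L^2$ distance $\epsilon_n$ of some $\bar h,\bar w\in\mathcal H_k$ with $(\theta^\dagger,\bar h)\in\mathcal A_n$ and $\|\bar w\|_\infty\le C$;*

*(ii) $\psi^\dagger$ and all $m(\cdot,\alpha)$, $\alpha\in\mathcal A_n$, are within $\epsilon_n$ of the span of $p$.*

*Then $\|\alpha_n-\alpha^\dagger\|=O(\epsilon_n)$ and $\theta_n-\theta^\dagger=O(\epsilon_n^2)$.*

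## 2.2 Convergence rates

**Theorem 2.1.** *Let Assumptions 2.1–2.4 hold. Then, for some constant $C$,*

$$\|\hat h-h_n\|=O_P(\delta_n\log^Cn),\qquad \hat\theta-\theta_n=O_P(r_n\log^Cn).$$

The first bound follows by standard arguments, which give only $\delta_n\ge k^{1/3}r_n$ for $\hat\theta$ as well. The second bound removes the dependence on $k$.

**Remark 2.2.** Suppose Lemma 2.1 applies with $\epsilon_n=k^{-\varsigma/d}$, where $d=\dim W$ and $\varsigma>2d/3$. Take $k\asymp n^{d/(3\varsigma+d)}$. Then the same estimator has $\hat\theta-\theta^\dagger=O_P(n^{-1/3})$ and $\|\hat h-h^\dagger\|=O_P(n^{-\varsigma/(3\varsigma+d)})$, up to logarithms. No measure of ill-posedness appears.

# 3 Limiting Distribution and Weighted Bootstrap

## 3.1 The limit law of $\hat\theta$

We now take $\mathcal H_k$ to consist of step functions. This covers partition estimators and models with many group effects.

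**Assumption 3.1.** *(i) $\mathcal H_k$ is spanned by the indicators of a partition $\mathcal W_1,\dots,\mathcal W_k$, with $c/k\le\Pr(W\in\mathcal W_j)\le C/k$ and $k\ge n^\eta$. (ii) $\operatorname{Var}(D\mid W,X)\ge c$. (iii) Either (a) or (b) holds:*

*(a) $W$ is a function of $X$, each instrument is supported on one cell, and there are at most $C$ instruments per cell;*

*(b) $\Pr(W\in\mathcal W_j\mid X)\le C/k$ almost surely, for all $j$.*

Case (a) is an exogenous $W$. Case (b) holds when $W$ has a bounded density given $X$ relative to its marginal law. In case (b), Assumption 2.3 forces $\|m_n\|\asymp1$, as the proof shows.

Let $\nu$ be a probability law with bounded support, and let $\varrho\sim\nu$. Let $\Xi$ be the centered stationary Gaussian process with

$$E[\Xi(x)\Xi(x')]=\int\operatorname{Cov}\big(1\{y\le x+\varrho\},1\{y\le x'+\varrho\}\big)\,dy .$$

Let $\mathcal R$ be an independent two-sided three-dimensional Bessel process with $\mathcal R(0)=0$. Define

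$$\mathsf X(\nu)=\min_{x}\Big\{\int\mathcal R(x+\varrho)\,\nu(d\varrho)+\Xi(x)\Big\},\qquad \chi(\nu)=E[\mathsf X(\nu)^2],$$

and extend $\chi$ to finite measures by $\chi(a\nu)=a\chi(\nu)$. With $\nu_j(\cdot)=E[m_n^2f\,1\{W\in\mathcal W_j,\ R\in\cdot\}]$, put

$$\sigma_n^2=4\sum_{j\le k}\chi(\nu_j),\qquad b_n=\Big(\frac{\sigma_n^2}{nV_n^2}\Big)^{1/3}.$$

The linear part of the estimator is

$$\tilde\theta=\theta_n-\frac1{nV_n}\sum_{i\le n}\psi_n(X_i)\{\rho_i(\alpha_n)-m_n(X_i)\},$$

and $a_n$ denotes its standard deviation. Let $\mathsf C=\arg\min_t\{t^2+B(t)\}$ for a two-sided standard Brownian motion $B$, and let $\mathsf N$ be an independent standard normal.

**Theorem 3.1.** *Let Assumptions 2.1–2.4 and 3.1 hold. Then $\sigma_n\asymp\|m_n\|$, $a_n+b_n\asymp r_n$, and*

$$\sup_x\big|\Pr(\hat\theta-\theta_n\le x)-\Pr(a_n\mathsf N+b_n\mathsf C\le x)\big|\to0 .$$

So the rate in Theorem 2.1 is sharp up to its logarithm. The limit is normal if $n^{1/4}\|m_n\|\to0$ and Chernoff if $n^{1/4}\|m_n\|\to\infty$.

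## 3.2 Weighted bootstrap

**Assumption 3.2.** *The weights $\xi_i$ are i.i.d. and independent of the data. Their law is fixed, takes finitely many positive values, and has mean $1$ and variance $\omega>0$.*

As in Chen and Pouzo (2009), let $(\hat\theta^*,\hat h^*)$ minimize (2.1) with $\xi_i\rho_i(\alpha)$ in place of $\rho_i(\alpha)$. Write $\Pr^*$ for probability given the data, and $q^*_u$ for the $u$-quantile of $\hat\theta^*$ under $\Pr^*$.

**Theorem 3.2.** *Let the assumptions of Theorem 3.1 and Assumption 3.2 hold. Then*

$$\sup_x\Big|{\Pr}^*(\hat\theta^*-\tilde\theta\le x)-\Pr\big(\omega^{1/2}a_n\mathsf N+(1+\omega)^{1/3}b_n\mathsf C\le x\big)\Big|=o_P(1).$$

Note that the bootstrap law is centered at the unobserved $\tilde\theta$, not at $\hat\theta$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2:*

*(1) If $\liminf n^{1/4}\|m_n\|>0$, then for no $\omega$ does the bootstrap law of $(\hat\theta^*-\hat\theta)/\sqrt\omega$ consistently estimate the law of $\hat\theta-\theta_n$ in Kolmogorov distance.*

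*(2) $q^*_{1/2}=\tilde\theta+o_P(r_n)$. In particular, if $\|m_n\|\asymp1$, then $q^*_{1/2}-\theta_n=o_P(n^{-1/3})$, while $\hat\theta-\theta_n$ has exact order $n^{-1/3}$.*

*(3) Let $\omega\approx2.1479$ be the positive root of $\omega^3=(1+\omega)^2$. Then, for every $u\in(0,1)$,*

$$\Pr\Big(|\hat\theta-\theta_n|\le\frac{q^*_{1-u/2}-q^*_{u/2}}{2\sqrt\omega}\Big)\to1-u. \tag{3.1}$$

Suitable weights equal $1+2\omega$ with probability $1/(1+4\omega)$ and $1/2$ otherwise. The interval then needs only the usual bootstrap replications.

**Remark 3.1.** Under Lemma 2.1, $\theta^\dagger$ may replace $\theta_n$ in (3.1) whenever $\epsilon_n^2=o(r_n)$. Suppose $\epsilon_n=O(1/k)$, the rate for Lipschitz functions of a scalar $W$. Then any $k$ with $n^{1/4}\ll k$ and $K\le n^{1/3-\eta}$ works at every degree of misspecification allowed by the assumptions.

# 4 Conclusion

With quantile residuals, a misfit of order $n^{-1/4}$ already changes the first-order behavior of the SMD estimator and of its weighted bootstrap. At a nondegenerate pseudo-true value, the unknown function does not slow $\hat\theta$ by more than a logarithm. With a step-function sieve it also makes inference simpler than in the parametric problem.

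We have not obtained a limit law for smooth sieves, where only the rate is proved. We also leave open vector $\theta$, nonzero penalties, and endogenous designs in which $\kappa$ is not bounded away from zero.

# A Mathematical Appendix

We write $x\lesssim y$ or $x=\tilde O(y)$ for $|x|\le C(\log n)^Cy$. A sequence is *negligible* if it is $O(n^{-c})$. An event is *typical* if its probability is $1-O(n^{-a})$ for every $a$. Bounds on random quantities hold on a typical event unless stated otherwise. Polynomially many such events may be intersected. Since moments are polynomially bounded, these bounds pass to moments and conditional expectations.

We drop the subscript from $\mu_n,r_n,\delta_n,V_n$. Note that $\delta\lesssim\mu$ and $\mu\sqrt{nr}=nr^2\ge1$. From $n^{-1/2}\le r\le Cn^{-1/3}$ and $K\le n^{1/3-\eta}$, the following are negligible:

$$\sqrt k\,\delta,\qquad \frac{\delta^2}r,\qquad \frac{\mu\sqrt{K/n}}r,\qquad \frac{K\delta}{nr^2},\qquad \frac{\sqrt{n\delta^3}}{nr^2}. \tag{A.1}$$

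Hence $e/r$ is negligible, where $e\equiv\delta^2+\mu\sqrt{K/n}+\sqrt{K\delta/n}$.

Let $Q$ be the weighted criterion; $\xi_i\equiv1$ gives (2.1). Replace the conditional law of $Y$ outside $[-\bar y-1,\bar y+1]$ by exponential tails with the same masses, keeping the density continuous. This leaves $Q$ unchanged. So we may assume that the density is bounded and has a globally Lipschitz logarithm.

We use a standard maximal inequality (Giné and Guillou (2001), Propositions 2.1–2.2). Consider a class of functions bounded by $b$, with second moments at most $s^2$ and uniform $L^2$ covering numbers at radius $b\varepsilon$ at most $(n/\varepsilon)^{Cv}$. For $N\le n$ i.i.d. observations,

$$\sup_\phi\Big|\sum_{i\le N}(\phi_i-E\phi_i)\Big|\lesssim s\sqrt{Nv}+bv. \tag{A.2}$$

All classes below are built by sums and products from finite-dimensional linear classes and their monotone transformations, so they satisfy the covering bound. Also, $\hat G=n^{-1}\sum p(X_i)p(X_i)'$ has $\|\hat G-I\|\lesssim\sqrt{J/n}$ (Tropp (2012)).

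Since $m_n$ lies in the span of $p$,

$$Q(\alpha)=2\sum_i\xi_im_n(X_i)\rho_i(\alpha)-\sum_im_n(X_i)^2+x(\alpha)'\hat G^{-1}x(\alpha), \tag{A.3}$$

where, uniformly on $\mathcal A_n$ by (A.2),

$$x(\alpha)\equiv n^{-1/2}\sum_ip(X_i)\{\xi_i\rho_i(\alpha)-m_n(X_i)\}=\sqrt n\{M(\alpha)-M(\alpha_n)\}+\tilde O(\sqrt K).$$

**Proof of Lemma 2.1:** On $\mathcal A_n$ we have $0\le\Psi-\Psi_n\le\epsilon_n^2$. Hence

$$c\|\alpha_n-\alpha^\dagger\|^2\le\Psi(\theta^\dagger,\bar h)-\Psi(\alpha^\dagger)+\epsilon_n^2=O(\epsilon_n^2).$$

Let $\dot m(X)$ be the derivative of $m(X,\cdot)$ at $\alpha_n$ in the direction $(1,-\bar w)$. It is within $O(\epsilon_n)$ of $\psi^\dagger$, and hence of the span of $p$. By the first-order condition for $\alpha_n$, the projections of $m(\cdot,\alpha_n)$ and $\dot m$ on that span are orthogonal. So $E[m(X,\alpha_n)\dot m]=O(\epsilon_n^2)$.

Now expand the same expectation around $\alpha^\dagger$. By the definition of $w^\dagger$, it equals $V^\dagger(\theta_n-\theta^\dagger)+O(\epsilon_n^2)$, where $V^\dagger\ge c$ is the analogue of $V_n$. *Q.E.D.*

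**Lemma A.1.** *Every $\alpha\in\mathcal A_n$ with $Q(\alpha)\le Q(\alpha_n)$ has $\|\alpha-\alpha_n\|\lesssim\delta$.*

**Proof:** Put $y=\|\alpha-\alpha_n\|$, so that $|M(\alpha)-M(\alpha_n)|\le Cy$. Apply (A.2) to the first term of (A.3) on dyadic shells in $y$. This gives

$$Q(\alpha)-Q(\alpha_n)=n\{\Psi_n(\alpha)-\Psi_n(\alpha_n)\}+\tilde O(\mu\sqrt{nky}+\sqrt{nK}\,y+K).$$

The claim follows from Assumption 2.3(ii). *Q.E.D.*

Write $\alpha=(\theta_n+t,\ h_n+g-tw_n)$, and write $Q(t,g)$, $M(t,g)$ and $\rho_i(t,g)$ accordingly. Then $\rho_i(t,g)=1\{u_i^t\le g(W_i)\}-\gamma$, with $u_i^t=U_i-tR_i$. Let $\bar\delta=\delta\log^Cn$ with $C$ large, and let $\mathcal G=\{g\in\mathcal H_k:\|g\|\le\bar\delta\}$. For $y\in\mathbb R^n$ define

$$F(y)=\min_{g\in\mathcal G}\big|\Pi\big(\xi_i[1\{y_i\le g(W_i)\}-\gamma]\big)_i\big|^2,\qquad L(t)=F(u^t).$$

By Lemma A.1, (A.1) and Assumption 2.3(i), the error $\hat t$ of the estimator of $\theta_n$ minimizes $L$ on $[-\bar\delta,\bar\delta]$. Let $\mathcal T=n^{-5}\mathbb Z\cap[-\bar\delta,\bar\delta]$, and define

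$$Z=n^{-1/2}\sum_i\psi_n(X_i)\{\xi_i\rho_i(\alpha_n)-m_n(X_i)\},\qquad \mathcal D(t)=L(t)-L(0)-nVt^2-2\sqrt nZt .$$

The next inequality is in the spirit of Efron and Stein (1981), but the pairs need not be exchangeable. Its proof uses the classical Fourier form of the $H^{1/2}$ seminorm.

**Lemma A.2.** *Let $(u_i,v_i)$, $i\le n$, be independent pairs of real random variables, with $u_i$ and $v_i$ equal in law. Suppose $\Pr(u_i\wedge v_i\le x\le u_i\vee v_i)\le\beta\le1$ for all $i$ and $x$. Let $F$ be bounded and measurable, with total variation at most $T_i(u_{-i})$ in its $i$-th argument. Then*

$$E\{F(v)-F(u)\}^2\le C\beta\{1+\log(1/\beta)\}\sum_iE\,T_i^2 .$$

**Proof:** Take independent stationary Markov chains $(u_i(l))_{l\in\mathbb Z}$ with $(u_i(0),u_i(1))$ distributed as $(u_i,v_i)$. The field $\Phi(\mathbf l)=F(u_1(l_1),\dots,u_n(l_n))$ is stationary on $\mathbb Z^n$. By Herglotz's theorem, there is a measure $\Lambda$ on $[-\pi,\pi]^n$ with

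$$E\{\Phi(\mathbf l)-\Phi(0)\}^2=\int(1-\cos\mathbf l'z)\,\Lambda(dz).$$

We have $1-\cos\sum_iz_i\le\sum_i|z_i|$, and

$$\sum_{l\ge1}\frac{1-\cos lz_i}{l^2}=\frac{\pi|z_i|}2-\frac{z_i^2}4\ge\frac{\pi|z_i|}4 .$$

With $\mathbf e_i$ the unit vectors, it follows that

$$E\{F(v)-F(u)\}^2\le\frac4\pi\sum_i\sum_{l\ge1}l^{-2}E\{\Phi(l\mathbf e_i)-\Phi(0)\}^2 .$$

Condition on the other coordinates. Integrating the crossing probability against the variation measure shows that one step of chain $i$ changes $F$ by at most $\beta T_i$ in mean absolute value. Any number of steps changes it by at most $T_i$. So the last expectation is at most $\min(1,l\beta)E\,T_i^2$. Summing over $l$ finishes the proof. *Q.E.D.*

**Lemma A.3.** *Let $s\ne t$ be in $\mathcal T$ and $\beta=|t-s|$. Then $\mathcal D(t)-\mathcal D(s)$ lies between two variables of the form $\zeta+\epsilon$, where*

$$E[\zeta\mid(S_i,\xi_i)_{i\le n}]=0,\qquad\|\zeta\|\lesssim\mu\sqrt{n\beta},\qquad\|\epsilon\|\lesssim ne\beta .$$

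**Proof:** STEP 1 (coupling). Let $f_i^s$ and $f_i^t$ be the densities of $u_i^s$ and $u_i^t$ given $S_i$. Set $v_i=u_i^t$ with probability $1\wedge(f_i^s/f_i^t)(u_i^t)$. Otherwise draw $v_i$ from the density proportional to $(f_i^s-f_i^t)_+$. Then $v_i$ has density $f_i^s$.

The log density is Lipschitz, so $\Pr(v_i\ne u_i^t)\le C\beta$ conditionally on $S_i$ and either one of the two variables. Also, a given point lies between $u_i^s$ and $v_i$ with probability at most $C\beta$.

STEP 2 (the move that preserves the law). Let $\hat g(y)$ attain $F(y)$, and let $\hat m(y)\in\mathbb R^n$ be the corresponding projected vector, so that $F=|\hat m|^2$. Split the minimum according to whether $g(W_i)\ge y_i$. This writes $F$, as a function of $y_i$, as the minimum of a nondecreasing and a nonincreasing function. Its total variation is therefore at most twice its oscillation $o_i$.

Its smallest value is taken on one of the two half-lines beyond the range of $\{g(W_i):g\in\mathcal G\}$. Each half-line has probability at least $c$. For $y_i$ on the minimizing one, keeping $\hat g$ and switching the $i$-th indicator shows that $o_i\le C(|\hat m_i|+\Pi_{ii})$. Since $o_i$ does not depend on $y_i$,

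$$\sum_iE\,o_i^2\le C\{EF(u^s)+J\}\le C\{EQ(s,0)+J\}\lesssim n\mu^2 .$$

Apply Lemma A.2 conditionally on $(S_i,\xi_i)_i$. It shows that $F(v)-F(u^s)$ is a term of type $\zeta$.

STEP 3 (the drift). Put $y=v$, $y'=u^t$ and $\hat g=\hat g(y)$. Let

$$\Delta_i(g)=\xi_i[1\{y_i'\le g(W_i)\}-1\{y_i\le g(W_i)\}],$$

and let $\bar\Delta_i(g)$ be its mean given $(S_i,\xi_i,y_i)$. Evaluating at $\hat g$,

$$F(y')-F(y)\le2\hat m'\Delta+|\Pi\Delta|^2 .$$

Given $(S,\xi,y)$, the $\Delta_i$ are independent and bounded, with variances $O(\beta)$. So the right side differs from its conditional mean by a term of type $\zeta$. That mean is $2\hat m'\bar\Delta+|\Pi\bar\Delta|^2+O(\beta J)$.

Each $\bar\Delta_i(g)$ is an $O(\beta)$ multiple of the difference of two bounded monotone functions of $g(W_i)$. By (A.2), uniformly on $\mathcal G$,

$$n^{-1/2}\sum_ip(X_i)\bar\Delta_i(g)=\sqrt n\{M(t,g)-M(s,g)\}+\tilde O(\beta\sqrt K),$$

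$$n^{-1/2}\sum_ip(X_i)\xi_i[1\{y_i\le g(W_i)\}-\gamma]=\sqrt nM(s,g)+z(g),$$

where $|z(g)|\lesssim\sqrt K$ and $\psi'\{z(g)-z(0)\}\lesssim\sqrt{K\delta}$. A variance calculation gives $\|\psi'z(0)-Z\|\lesssim\sqrt\delta+\mu$. Moreover $|M(s,g)|\lesssim\mu$ and $M(t,g)-M(s,g)=(t-s)\{\psi+\tilde O(\delta)\}$. Together with the bound on $\hat G-I$, these show that the conditional mean equals

$$n\{|M(t,\hat g)|^2-|M(s,\hat g)|^2\}+2\sqrt nZ(t-s)$$

plus a term of type $\epsilon$.

Next expand in $\phi=tR+g$. By (2.2) and the boundedness of $m_n$, $\psi_n$ and $R$,

$$\tfrac12\partial_t|M(t,g)|^2=E[m_nf'R\phi]+\psi'A\phi+O(\|\phi\|^2)=Vt+\tilde O(\delta^2).$$

With Step 2, this gives the upper bound. The lower bound is the same argument with $y=u^t$ and $y'=v$. *Q.E.D.*

The function $L$ may have exponentially many jumps. We pass to the grid by a gap argument of the kind used in smoothed analysis (Beier and Vöcking (2006)).

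**Lemma A.4.** *There is $\check t\in\mathcal T$ with $\check t-\hat t=O_P(1/n)$ and $L(\check t)\le L(\hat t)+o_P(1)$.*

**Proof:** Cut $[-\bar\delta,\bar\delta]$ into at most $n$ intervals $I$ of length of order $1/n$. Let $F_I^i$ be the minimum of $Q$ over $I\times\mathcal G$ subject to $|u_l^t-g(W_l)|>n^{-4}$ for all $l\le i$. A minimum over the empty set is set to $Cn$, an upper bound for $Q$.

As a function of $U_i$, we have $F_I^{i-1}=\min\{A_1(U_i),A_2(U_i)\}$, with $A_1$ nondecreasing, $A_2$ nonincreasing, and both valued in $[0,Cn]$. Further,

$$F_I^i\le\min\{A_1(U_i+2n^{-4}),\,A_2(U_i-2n^{-4})\}.$$

Since $U_i$ has a bounded conditional density, $E(F_I^i-F_I^{i-1})\le Cn^{-3}$. Summing gives $E\sum_I(F_I^n-F_I^0)\le C/n$.

A point $(t,g)$ satisfying all $n$ constraints keeps all its indicators when $t$ moves to the nearest grid point. Apply this to the interval containing $\hat t$. *Q.E.D.*

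**Proof of Theorem 2.1:** The bound for $\hat h$ is Lemma A.1. For $\hat\theta$, chain over the $O(\log n)$ dyadic levels of $\mathcal T$. At each level, bound the largest increment by the root of the sum of squared increments. Lemma A.3 gives

$$\Big\|\max_{t\in\mathcal T,\,|t|\le T}|\mathcal D(t)|\Big\|\lesssim\mu\sqrt{nT}+neT .$$

Use this for $T=r,2r,4r,\dots$, and put $\tau=|\check t|/r$. Since $L(\check t)\le L(0)+o_P(1)$, with probability tending to one we get $V\tau^2\lesssim\sqrt{1+\tau}+(1+\tau)$. Hence $\tau\lesssim1$. The proof applies equally to the weighted criterion. *Q.E.D.*

For the limit law we need a Gaussian model of one cell. Let $\nu$ be a probability law on $[-C,C]$ with quantile function $\varrho(\cdot)$, and let $\mathbb W$ be white noise on $\mathbb R\times[0,1]$. Define

$$G(t,v)=\int\big[1\{x\le v+t\varrho(y)\}-1\{x\le0\}\big]\,\mathbb W(dx,dy),$$

$$\mathbb M(t)=\min_v\{v^2+G(t,v)\},\qquad X_\varepsilon=\varepsilon^{-1/2}\{\mathbb M(\varepsilon)-\mathbb M(0)\}.$$

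Magnifying a Brownian path at its minimum, as we do next, goes back at least to Asmussen et al. (1995).

**Lemma A.5.** *(1) $\mathbb M$ has stationary increments, $EX_\varepsilon=0$, and $EX_\varepsilon^4\le C$ for all $\varepsilon>0$.*

*(2) As $\varepsilon\to0$, $EX_\varepsilon^2\to\chi(\nu)$ uniformly in $\nu$. The function $\chi$ is weakly continuous, and it is positive unless $\nu$ is a point mass.*

*(3) Let $\mathbb W'$ be a white noise that is jointly Gaussian with $\mathbb W$, with constant correlation $\vartheta\in[0,1)$. Then $\|E[X_\varepsilon\mid\mathbb W']\|\to0$ as $\varepsilon\to0$, uniformly in $\nu$.*

**Proof:** We use three classical facts.

- Given the time of its minimum on an interval, Brownian motion seen from that minimum consists of two independent meanders (Denisov (1984)).
- A meander of unit length has density proportional to $1/\mathcal R(1)$ relative to the three-dimensional Bessel process (Imhof (1984)). This density is square integrable.
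- Almost surely, planar Brownian motion has no time around which it stays in a cone of angle less than $\pi$ with vertex at its current position (Evans (1985)).

The process $B=G(0,\cdot)$ is a two-sided Brownian motion. Projecting on $B$ gives

$$G(t,v)=\int B(v+t\varrho)\,\nu(d\varrho)+\Xi_t(v).$$

Here $\Xi_t$ is independent of $B$ and stationary, and $\Xi_t(v)$ depends only on the noise within distance $C|t|$ of $v$. Also $\varepsilon^{-1/2}\Xi_\varepsilon(\varepsilon\,\cdot)$ has the law of $\Xi$. Let $\hat v$ minimize $Y_0(v)=v^2+B(v)$.

(1) The field $G$ has stationary increments in $(t,v)$, which gives the first two claims. For $\varepsilon\ge c$ the moment bound holds because $\mathbb M(t)-G(t,0)$ is stationary with finite moments. For small $\varepsilon$,

$$\mathbb M(\varepsilon)-\mathbb M(0)\le\sup_{|x|\le C\varepsilon}|B(\hat v+x)-B(\hat v)|+|\Xi_\varepsilon(\hat v)| .$$

The variable $\Xi_\varepsilon(\hat v)$ is normal with variance $O(\varepsilon)$.

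If $\hat v\in[l,l+1]$, then $\hat v$ minimizes $Y_0$ on $[l-1,l+2]$. Remove the drift on that interval by a Cameron–Martin change of measure, whose density has fixed moments at most $\exp\{C(1+l^2)\}$. By the first two facts, the oscillation of $Y_0$ within $C\varepsilon$ of the minimum is then $O(\sqrt\varepsilon)$ in every $L^q$, on the event that the minimum lies in $[l,l+1]$. Since $\Pr(|\hat v|\ge l)\le C\exp(-cl^3)$, Hölder's inequality and summation over $l$ bound the positive part of $X_\varepsilon$ in $L^4$. Exchanging the times $0$ and $\varepsilon$ bounds the negative part.

(2) Let $\varepsilon\to0$ and $\nu_\varepsilon\to\nu$ weakly. Fix a compact interval $I$. Define $X_\varepsilon^I$ like $X_\varepsilon$, with both minima taken over $I$, and let $v_I$ minimize $Y_0$ on $I$.

By the same change of measure and the first two facts, the law of $(v_I,\,Y_0(v_I+\cdot)-Y_0(v_I))$ is equivalent to a reference law. Under that law, $v_I$ is uniform and the path is an independent copy of $\mathcal R$, restricted to $I-v_I$. The noise orthogonal to $B$, translated by $v_I$, is independent of both. Under the reference law, Brownian magnification by $1/\varepsilon$ around $v_I$ preserves the joint law of $\mathcal R$ and this noise.

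Almost surely, $\mathcal R(x)\ge|x|^{1/4}$ for large $|x|$. Also $\sup_x|\Xi(x)|/\log(2+|x|)=O_P(1)$ uniformly in $\nu$. So the minimum defining $\mathsf X(\nu)$ is attained on a stochastically bounded set. On such a set the objective is continuous in $\nu$, uniformly in $x$ and in probability. On $I$ we have

$$v^2+G(\varepsilon,v)=\int Y_0(v+\varepsilon\varrho)\,\nu_\varepsilon(d\varrho)+\Xi_\varepsilon(v)+O(\varepsilon).$$

Hence $X^I_\varepsilon$ equals $\mathsf X(\nu)$, evaluated at the magnified pair, plus $o_P(1)$.

Up to $o_P(1)$, this variable depends only on shrinking neighborhoods of $v_I$, and the germ $\sigma$-field of the pair is trivial. Thus $X_\varepsilon^I\Rightarrow\mathsf X(\nu)$ in Rényi's mixing sense, that is, under every absolutely continuous change of measure. In particular, this holds under the original law.

On $\{\hat v\in\operatorname{int}I\}$ we have $X_\varepsilon=X_\varepsilon^I$ with probability tending to one. So $X_\varepsilon\Rightarrow\mathsf X(\nu)$. By (1), the first two moments converge, and $E\mathsf X(\nu)=0$. The sequence $\nu_\varepsilon$ was arbitrary and the set of laws is compact, so uniformity and continuity follow.

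If $\nu$ is not a point mass, then $\Xi(0)$ is a nondegenerate normal. Taking $x=0$ in the minimum shows that $\Pr(\mathsf X(\nu)<0)>0$.

(3) The squared norm equals $E[X_\varepsilon X_\varepsilon'']$, where $X''_\varepsilon$ is built from a noise with correlation $\vartheta^2$. A common local minimum of the two Brownian motions would be a cone point of angle $\pi-\arccos\vartheta^2<\pi$. By the third fact and a change of measure, $\hat v\ne\hat v''$ almost surely.

Partition the line into short intervals. With probability close to one, $\hat v$ and $\hat v''$ lie inside two non-adjacent intervals $I$ and $I''$. For small $\varepsilon$, the corresponding localized variables depend on disjoint parts of the noise. Each converges in the mixing sense along any sequence $\nu_\varepsilon\to\nu$. So the pair converges in the mixing sense to two independent copies of $\mathsf X(\nu)$.

Sum over $(I,I'')$ and refine the partition. The pair $(X_\varepsilon,X''_\varepsilon)$ then has the same limit. By (1), $E[X_\varepsilon X_\varepsilon'']\to\{E\mathsf X(\nu)\}^2=0$. *Q.E.D.*

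**Proof of Theorems 3.1 and 3.2:** We treat three systems of weights jointly: $\xi\equiv1$ and two independent bootstrap draws. By Theorem 2.1 and Lemma A.4, it suffices to study $L$ at grid points with $|t|\lesssim r$.

Let $\mathcal C$ record the cell of each observation. Given $\mathcal C$, the cells are independent. Put $N=n/k$ and $\pi_j=\Pr(W\in\mathcal W_j)$. The cell counts satisfy $N_j=n\pi_j+\tilde O(\sqrt N)$. Write $E_j$ for expectation given $W\in\mathcal W_j$, $1_j$ for the cell indicator, and $v_j$ for the value of $g$ on cell $j$. One cell should contribute a fluctuation of size

$$P\equiv nr^2/\sqrt k=\mu\sqrt{Nr}.$$

Let $\mathbb S_j(t,v)$ be $\sum_{i\in j}\xi_im_n(X_i)\{\rho_i(t,v)-\rho_i(0,0)\}$ minus its mean given $\mathcal C$.

STEP 1 (separation into cells). We construct functions $Q_j$, depending only on cell $j$, such that

$$\mathcal D(t)=d(t)+\sum_j\Big\{\inf_vQ_j(t,v)-\inf_vQ_j(0,v)\Big\}+O(n^{-c}nr^2). \tag{A.4}$$

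The infima may be restricted to $|v|\lesssim\delta$, and on that range

$$Q_j(t,v)=c_j+d_j(t)+N_j\kappa_jv^2+2\sqrt{N_j}\,v\,\Gamma_j'z_j+2\mathbb S_j(t,v)+O(n^{-c}P). \tag{A.5}$$

Here $d$ and $d_j$ are $\mathcal C$-measurable, $c_j$ is free of $(t,v)$, and $\kappa_j\asymp1$.

*Case (a).* The criterion is exactly a sum over cells. Let $Q_j$ be its $j$-th term minus the contribution of cell $j$ to $2\sqrt nZt$.

Let $p_j$ be the instruments of the cell, normalized so that $E_j[p_jp_j']=I$. They are bounded. Put

$$z_j=N_j^{-1/2}\sum_{i\in j}p_j(X_i)\{\xi_i\rho_i(0,0)-m_n(X_i)\},$$

and let $\Gamma_j=E_j[p_jf]$ and $\kappa_j=|\Gamma_j|^2+E_j[m_nf']=H_n(0,1_j)/\pi_j$.

The proof of Lemma A.1, applied to one cell, shows that minimizers over $|v|\le c$ satisfy $|v|\lesssim\delta$. So the cellwise minimizer belongs to $\mathcal G$, and (A.4) holds.

In the cell version of (A.3),

$$x=z_j+\sqrt{N_j}\,(\Gamma_jv+E_j[p_jfR]\,t)+\tilde O(\sqrt\delta+\sqrt N\delta^2),\qquad|x|\lesssim\sqrt N\delta .$$

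Expand the square, and expand the mean of the first term of (A.3) to second order. By (2.2), the deterministic terms in $v$ and in $tv$ vanish. The random term linear in $t$ is the one we subtracted. The remainder is $\tilde O(\sqrt{N\delta^3}+N\delta^3)$. Since $N\delta^3=O(1)$, (A.1) gives (A.5).

*Case (b).* Now $|A1_j|\le C/k$ and $E[g^2\mid X]\le C\|g\|^2$. Since $H_n(0,1_j)\ge c\pi_j$, we get $\kappa_j\equiv E_j[m_nf']\ge c/2$. Therefore $\mu\asymp1$, $r\asymp n^{-1/3}$ and $\delta\asymp N^{-1/3}$. Put

$$Q_j(t,v)=2\sum_{i\in j}\xi_im_n(X_i)\rho_i(t,v)+\tau_jv,\qquad \tau_j=2nt\,\psi'A1_j .$$

By (2.2), $\tau_j+2N_jtE_j[m_nf'R]=\tilde O(\sqrt Nr)$. Localization and (A.5), with $\Gamma_j=0$, follow as in case (a).

Because $M(t,g)-M(0,0)=t\psi+Ag+\tilde O(\delta^2)$, identity (A.3) gives

$$Q(t,g)=\text{const}+nt^2|\psi|^2+\sum_jQ_j(t,v_j)+\big|\sqrt nAg+\tilde O(\sqrt K)\big|^2+\tilde O(\sqrt{nK}\,r).$$

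The squared term is nonnegative, and $\sqrt nZt/(nr^2)$ is negligible. So (A.4) follows if $|Ag^\circ|/r$ is negligible, where $g^\circ=(v_j^\circ)$ minimizes each $Q_j(t,\cdot)$ to within $n^{-10}$.

We first bound the mean of $v_j^\circ$. Subtracting $b=\pm1/N$ from all $u_i^t$ in the cell changes $\inf_vQ_j$ by exactly $-\tau_jb$, on a typical event. On the other hand, couple the shifted sample with a copy of the unshifted one, as in Step 1 of Lemma A.3. Evaluate both criteria at the minimizer for the copy. Then take the conditional mean and apply (A.2), as in Step 3 of that lemma. Since $E_j[m_nf]=0$, this yields

$$-\tau_jb\le2N_jb\big\{\kappa_jE[v_j^\circ\mid\mathcal C]+tE_j[m_nf'R]\big\}+\tilde O(|b|\sqrt N).$$

Using both signs of $b$ gives $E[v_j^\circ\mid\mathcal C]=\tilde O(N^{-1/2})$.

Given $\mathcal C$, the vectors $v_j^\circ A1_j$ are independent, with norms $\tilde O(\delta/k)$. Hoeffding's inequality in Hilbert space gives $|Ag^\circ|\lesssim N^{-1/2}+\delta/\sqrt k$. This is a negligible multiple of $r$, because $n^\eta\le k\le n^{1/3-\eta}$.

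STEP 2 (Gaussian coupling). We work independently in each cell, given $\mathcal C$. Let $F_U$ be the conditional distribution function of $U$, and put

$$U_i^\circ=\{F_U(U_i\mid S_i)-F_U(0\mid S_i)\}/f_i .$$

Near zero, $U_i^\circ=U_i+O(U_i^2)$, and its conditional density is exactly $f_i$. Call an observation *near* if $|U_i^\circ|\le2\bar\delta$. This has probability $\pi^\circ\lesssim\delta$, and only near observations enter the indicator differences in $\mathbb S_j$.

In case (a), replace every near observation by a fresh draw conditioned not to be near, and recenter. The resulting version $\tilde z_j$ of $z_j$ is independent of the near observations and their number. Also $\tilde z_j-z_j=\tilde O(\sqrt\delta)$, so (A.5) remains true with $\tilde z_j$.

In $\mathbb S_j$, replace $U$ by $U^\circ$, round $m_n/\mu$ to mesh $1/L_1$, round $R$ to mesh $1/L_2$, and recenter. By (A.2), the uniform error is

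$$\tilde O\big(\mu\{\sqrt N\delta+\sqrt{N\delta}/L_1+\sqrt{Nr/L_2}+1\}\big).$$

The number of near observations can be coupled to equal a Poisson variable of the same mean, outside an event of probability at most $\pi^\circ$ (Barbour and Hall (1984)). The rounded values and the weights define $O(L_1L_2)$ classes. Within these classes, the $U_i^\circ$ then form independent homogeneous Poisson processes. By Komlós et al. (1975), each centered process is uniformly within $\tilde O(1)$ of a Brownian motion. This adds an error $\tilde O(\mu L_1L_2)$.

Choose $L_1=n^a\sqrt{\delta/r}$ and $L_2=n^a$, with $a>0$ small. By (A.1), both errors are $O(n^{-c}P)$.

We have thus replaced $\mathbb S_j$ by $s_jG_j$. Here $G_j$ is a field as in Lemma A.5, independent of $\tilde z_j$. With $\tilde\nu_j$ the rounded version of $\nu_j$, its mark law is the normalization of $\tilde\nu_j$, and

$$s_j^2=E[\xi^2]\,(N_j/\pi_j)\,\tilde\nu_j(\mathbb R)\le C\mu^2N .$$

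The fields of different weight systems have constant correlation $(1+\omega)^{-1/2}$ or $(1+\omega)^{-1}$.

Let $D_j(t)$ be the increment from $0$ to $t$ of

$$\min_v\big\{N_j\kappa_jv^2+2\sqrt{N_j}\,v\,\Gamma_j'\tilde z_j+2s_jG_j(t,v)\big\}.$$

The minimizer is again $\tilde O(\delta)$. Given $\mathcal C$ and the $\tilde z_j$ of all three systems, stationarity and scaling show that

$$D_j(\cdot)\overset d=2s_j\sqrt{l_j}\,\{\mathbb M(\cdot/l_j)-\mathbb M(0)\},\qquad l_j=\Big(\frac{2s_j}{N_j\kappa_j}\Big)^{2/3}, \tag{A.6}$$

with $D_j=0$ if $s_j=0$. In particular, $D_j$ is centered and uncorrelated with every $\tilde z_j$.

STEP 3 (summing the errors). Let $\epsilon_j(t)$ be the $j$-th summand of (A.4) minus $d_j(t)-d_j(0)+D_j(t)$. These errors are independent given $\mathcal C$. They are $\tilde O(P)$, because the increments in $t$ of $\mathbb S_j$ and $s_jG_j$ are. Outside an event of probability $\tilde O(\delta)$ they are $O(n^{-c}P)$. Bernstein's inequality and a union bound over $\mathcal T$ give

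$$\max_t\Big|\sum_j\big(\epsilon_j(t)-E[\epsilon_j(t)\mid\mathcal C]\big)\Big|=o_P(\sqrt kP)=o_P(nr^2).$$

The coupling is too coarse to control the sum of the means, but Lemma A.3 controls it. Terms of type $\zeta$ vanish given $\mathcal C$, so

$$\|E[\mathcal D(t)-\mathcal D(s)\mid\mathcal C]\|\lesssim ne|t-s| .$$

By chaining, $\max_t|E[\mathcal D(t)\mid\mathcal C]|=o_P(nr^2)$. Now subtract conditional means in (A.4). Uniformly over grid points $t=r\tau$ with $|\tau|\lesssim1$,

$$\frac{L(r\tau)-L(0)}{nr^2}=V\tau^2+\frac{2Z}{\sqrt n\,r}\,\tau+\mathbb B_n(\tau)+o_P(1),\qquad \mathbb B_n(\tau)\equiv\frac1{nr^2}\sum_jD_j(r\tau). \tag{A.7}$$

STEP 4 (the limit process). By (A.6) and Lemma A.5(1),

$$E[|\mathbb B_n(\tau)-\mathbb B_n(\tau')|^4\mid\mathcal C]\le C|\tau-\tau'|^2,$$

and the fourth moments of the summands add up to $O(1/k)$. This gives tightness and Lyapunov's condition. It also gives $\sup_{|\tau|\le T}|\mathbb B_n(\tau)|=O(\sqrt T)$ in $L^4$.

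Cells with $s_j^2\le\mu^2Nk^{-1/2}$ contribute $O(k^{-1/2})$ to the variance. In all other cells, $r/l_j=O(k^{-1/6})$. By Lemma A.5(2), the variance of $\mathbb B_n(\tau)-\mathbb B_n(\tau')$ is therefore

$$E[\xi^2]\,(\sigma_n/\mu)^2\,|\tau-\tau'|+o(1).$$

By Lemma A.5(3) and the Cauchy–Schwarz inequality, covariances between the processes $\mathbb B_n$ of different weight systems tend to zero.

In case (b), $Z/(\sqrt nr)=o_P(1)$. In case (a), $Z$ is a sum of linear functions of the $z_j$, and replacing $z_j$ by $\tilde z_j$ changes it by $o_P(1)$. So it is asymptotically uncorrelated with each $\mathbb B_n$.

The weighted $Z$ is the unweighted one plus the uncorrelated term $n^{-1/2}\sum_i(\xi_i-1)\psi_n(X_i)\rho_i(\alpha_n)$. That term has variance $\omega nV^2a_n^2+O(\mu)$, and $\mu/(nr^2)\to0$.

By Assumptions 2.1(iii) and 3.1(ii), every nonzero $\nu_j$ has variance at least $c$ after normalization. Continuity and positivity of $\chi$ give $\sigma_n\asymp\|m_n\|$. If $\|m_n\|\ge n^{-1/4}$, then $b_n\asymp r$. Otherwise $|\psi|^2=V+o(1)$, and $a_n\asymp n^{-1/2}\asymp r$. Since always $a_n=O(n^{-1/2})$, we have $a_n+b_n\asymp r$.

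STEP 5 (the minimizers). Take a subsequence along which $V$, $a_n/r$ and $b_n/r$ converge, the last two to $a$ and $b$. By Step 4, the three processes $\mathbb B_n$ converge to independent Brownian motions, which are independent of the normal limits of the linear terms.

The $\sqrt T$ bound and Lemma A.4 make $\check t/r$ tight, so the argmin theorem applies to (A.7). For $\tau_0$ independent of $B$, the minimizer of $V(\tau-\tau_0)^2+sB(\tau)$ is $\tau_0$ plus an independent copy of $(s/V)^{2/3}\mathsf C$. Hence, jointly for the two bootstrap draws $l=1,2$,

$$\frac{\tilde\theta-\theta_n}r\Rightarrow a\mathsf N,\qquad \frac{\hat\theta-\tilde\theta}r\Rightarrow b\mathsf C,\qquad \frac{\hat\theta^*_l-\tilde\theta}r\Rightarrow\omega^{1/2}a\mathsf N_l+(1+\omega)^{1/3}b\mathsf C_l, \tag{A.8}$$

with all six variables independent. The limit of $(\hat\theta-\theta_n)/r$ is continuous, because $a+b>0$. Every subsequence has a further subsequence of this kind, so Theorem 3.1 follows.

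For Theorem 3.2 we use the two-copy argument of Hoeffding (1952). Let $\Phi$ be the distribution function of the last limit in (A.8). The first two moments of $\Pr^*\{(\hat\theta^*-\tilde\theta)/r\le x\}$ converge to $\Phi(x)$ and $\Phi(x)^2$. So it converges to $\Phi(x)$ in probability. The convergence is uniform in $x$, since $\Phi$ is continuous. *Q.E.D.*

**Proof of Corollary 3.1:** The limit laws are symmetric, with continuous and strictly increasing distribution functions. So Theorem 3.2 implies convergence of the quantiles $(q_u^*-\tilde\theta)/r$. This gives (2).

By (2) and (A.8), the bootstrap median of $(\hat\theta^*-\hat\theta)/(r\sqrt\omega)$ converges in law to $-b\mathsf C/\sqrt\omega$. This is nondegenerate when $b>0$, whereas the median of $(\hat\theta-\theta_n)/r$ tends to zero. This gives (1).

If $\omega^{1/2}=(1+\omega)^{1/3}$, then $(q^*_{1-u/2}-q^*_{u/2})/(2r\sqrt\omega)$ converges in probability to the $(1-u/2)$-quantile of $a\mathsf N+b\mathsf C$. Theorem 3.1 now gives (3). *Q.E.D.*

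# References

Abrevaya, J., Huang, J., 2005. On the bootstrap of the maximum score estimator. Econometrica, 73, 1175–1204.

Ai, C., Chen, X., 2003. Efficient estimation of models with conditional moment restrictions containing unknown functions. Econometrica, 71, 1795–1843.

Ai, C., Chen, X., 2007. Estimation of possibly misspecified semiparametric conditional moment restriction models with different conditioning variables. Journal of Econometrics, 141, 5–43.

Asmussen, S., Glynn, P., Pitman, J., 1995. Discretization error in simulation of one-dimensional reflecting Brownian motion. Annals of Applied Probability, 5, 875–896.

Banerjee, M., Durot, C., Sen, B., 2019. Divide and conquer in nonstandard problems and the super-efficiency phenomenon. Annals of Statistics, 47, 720–757.

Barbour, A., Hall, P., 1984. On the rate of Poisson convergence. Mathematical Proceedings of the Cambridge Philosophical Society, 95, 473–480.

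Beier, R., Vöcking, B., 2006. Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing, 35, 855–881.

Benjamini, I., Kalai, G., Schramm, O., 1999. Noise sensitivity of Boolean functions and applications to percolation. Publications Mathématiques de l'IHÉS, 90, 5–43.

Bühlmann, P., Yu, B., 2002. Analyzing bagging. Annals of Statistics, 30, 927–961.

Cattaneo, M., Jansson, M., Nagasawa, K., 2020. Bootstrap-based inference for cube root asymptotics. Econometrica, 88, 2203–2219.

Chatterjee, S., 2014. Superconcentration and Related Topics. Springer.

Chen, X., Pouzo, D., 2009. Efficient estimation of semiparametric conditional moment models with possibly nonsmooth residuals. Journal of Econometrics, 152, 46–60.

Chen, X., Pouzo, D., 2015. Sieve Wald and QLR inferences on semi/nonparametric conditional moment models. Econometrica, 83, 1013–1079.

Delsol, L., Van Keilegom, I., 2020. Semiparametric M-estimation with non-smooth criterion functions. Annals of the Institute of Statistical Mathematics, 72, 577–605.

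Denisov, I., 1984. A random walk and a Wiener process near a maximum. Theory of Probability and Its Applications, 28, 821–824.

Efron, B., Stein, C., 1981. The jackknife estimate of variance. Annals of Statistics, 9, 586–596.

Evans, S., 1985. On the Hausdorff dimension of Brownian cone points. Mathematical Proceedings of the Cambridge Philosophical Society, 98, 343–353.

Giné, E., Guillou, A., 2001. On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. Annales de l'Institut Henri Poincaré B, 37, 503–522.

Hoeffding, W., 1952. The large-sample power of tests based on permutations of observations. Annals of Mathematical Statistics, 23, 169–192.

Hong, H., Li, J., 2025. Rate-adaptive bootstrap for possibly misspecified GMM. Econometric Theory.

Imhof, J.-P., 1984. Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. Journal of Applied Probability, 21, 500–510.

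Kang, B., Lee, S., Song, J., 2025. Convergence rates of GMM estimators with nonsmooth moments under misspecification. arXiv:2501.09540.

Kim, J., Pollard, D., 1990. Cube root asymptotics. Annals of Statistics, 18, 191–219.

Komlós, J., Major, P., Tusnády, G., 1975. An approximation of partial sums of independent RV's, and the sample DF. I. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 32, 111–131.

Mukherjee, D., Banerjee, M., Ritov, Y., 2021. Optimal linear discriminators for the discrete choice model in growing dimensions. Annals of Statistics, 49, 3324–3357.

Tropp, J., 2012. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 12, 389–434.
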